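\documentclass[conference,letterpaper]{IEEEtran}

\usepackage{cite}
\usepackage{bm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\snr}{\mathit{snr}}
\newcommand{\oS}{\omega_{\mathcal S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}

\title{Finite-Iteration Rate Optimality of AMP Among\\ Matrix--Vector Receivers in Coded Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns coded transmission over a large random matrix system (LRMS) with an IID Gaussian matrix, $N$ inputs and an arbitrary unit-power signal distribution. Liu, Liang, Ma and Ping showed that approximate message passing (AMP) with unlimited iterations reaches the constrained capacity $C$, assuming single crossing, state evolution and a matched code. Without these assumptions, we give a single-letter formula for the supremum $R_t$ of the rates that AMP attains in $t$ iterations, for every $t$. A strong converse shows that no receiver does better if it accesses the matrix through $o(N)$ matrix--vector products, at most $t$ of them with the conjugate transpose. Whenever $R_t\to C$, the gap $C-R_t$ is of exact order $1/t$. Under single crossing and a strict matching condition, it equals $(K+o(1))/t$, and we identify $K$. We verify these two conditions, at every signal-to-noise ratio, for any signaling at load below $1/4$, for quadrature phase shift keying (QPSK) at load up to $4/3$, and for Gaussian signaling at any load. In the last two cases $K$ is explicit. Throughout, $N\to\infty$ before $t\to\infty$.
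\end{abstract}

\section{Introduction}
We study communication over the large random matrix system (LRMS)
\begin{equation}\label{eq:model}
\bm y=\bm A\bm x+\bm n,
\end{equation}
in which $\bm x$ is a codeword of length $N$, $\bm n$ is Gaussian noise, and the $M\times N$ matrix $\bm A$ has independent and identically distributed (IID) Gaussian entries. The code symbols follow a prescribed distribution $P_X$.

Approximate message passing (AMP) \cite{DMM,BM} alternates a linear detector (LD) with a non-linear detector (NLD), at the cost of one product with $\bm A$ and one with $\bm A^H$ per iteration. Liu, Liang, Ma and Ping took an \emph{a posteriori} probability (APP) decoder as the NLD. Their main theorem \cite[Theorem 5]{LLMP} states that AMP then approaches the constrained capacity $C$, provided that
\begin{itemize}
\item the un-coded transfer curves cross only once,
\item state evolution (SE) remains valid with the decoder, and
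\item the transfer curve of the code matches a target curve.
\end{itemize}
They proved that matched codes exist for Gaussian signaling \cite{LLMPfull} and conjectured it for other signaling. The matching principle has since been carried over to unitarily invariant matrices \cite{OAMP}, random multiplexing \cite{RM} and multiple access \cite{Yan}.

The appeal of AMP is its low cost, but the matching principle does not control that cost. As the rate approaches $C$, the tunnel between the two curves closes and the number of iterations diverges. This paper determines the rate that $t$ iterations support, shows that no other use of the same matrix--vector products supports more, and finds how fast this rate can approach $C$.

Some related questions have known answers. For estimation error, AMP is optimal among first order methods with a fixed number of suitably regular steps \cite{CMW,MW}. For graph codes on the erasure channel, Sason and Wiechman \cite{SW} used the area between a staircase and the transfer curves to show that the iteration count is at least inversely proportional to the gap to capacity. Iteration bounds for AMP decoding of sparse superposition codes are given in \cite{RV}. To our knowledge, neither the optimal rate of \eqref{eq:model} at a given iteration count nor the constant in its gap to capacity has been published.

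We build on (i) the relation between mutual information and minimum mean square error (MMSE) and its area property \cite{GSV,BN}; (ii) superposition coding \cite{Bergmans}, which was used to shape MMSE curves in \cite{Yuan,BS}; (iii) SE for non-separable functions \cite{BMN,Kunde}, with short codes inside AMP as in \cite{LHV}; and (iv) Gaussian conditioning \cite{Bolt,BM}, the matrix--vector query model \cite{SER} and strong converses by change of measure \cite{TW}. Our contributions are as follows.
\begin{itemize}
\item For every unit-power $P_X$, load, noise level and $t$, we express by a single-letter area formula $R_t$ the rate of $t$ AMP iterations. Rates below $R_t$ are achieved with vanishing block error probability by concatenated codes whose outer decoder runs once, after AMP. None of the three assumptions above is needed.
\item Above $R_t$, the error probability tends to one for every code with signaling $P_X$ and every receiver that uses $o(N)$ matrix--vector products, at most $t$ of them with $\bm A^H$. The receiver may otherwise compute without restriction.
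\item If $R_t\to C$, then $C-R_t=\Theta(1/t)$. Under single crossing and strict matching, $t(C-R_t)$ converges, and we identify its limit $K$. These conditions hold at every noise level for any $P_X$ at load below $1/4$, for QPSK at load up to $4/3$, and for Gaussian signaling at any load. We compute $K$ in the last two cases.
\end{itemize}

\section{Preliminaries}
This section recalls the scalar area property, the LRMS capacity and AMP. Rates are in nats per input symbol. The symbol $X\sim P_X$ is complex and non-constant, with support $\mathcal S$ and $\E|X|^2=1$.

\subsection{Area Property with Side Information}
Let $Y_\rho=\sqrt\rho X+Z$ with $Z\sim\CN(0,1)$. \emph{Side information} is any random element $U$ such that $(X,U)$ is independent of $Z$. We write $U\preceq U'$ if $U$ is a function of $U'$. Define
\begin{equation*}
\omega(\rho|U)=\mathrm{mmse}(X|Y_\rho,U),\quad
\kappa(\rho|U)=-\partial_\rho\,\omega(\rho|U).
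\end{equation*}
For constant $U$ we write $\oS(\rho)$. By \cite{GSV},
\begin{equation}\label{eq:immse}
I(X;Y_\rho|U)=\int_0^\rho\omega(r|U)\,dr,
\end{equation}
and the same relation holds for vector inputs. Let $\Gamma$ be the covariance matrix of $\sqrt2(\RE X,\IM X)$ given $(Y_\rho,U)$. For $\rho>0$, the derivative formula of \cite{GWSV,PP} reads
\begin{equation}\label{eq:gamma}
\omega(\rho|U)=\tfrac12\E\tr\Gamma,\qquad
\kappa(\rho|U)=\tfrac12\E\tr\Gamma^2 .
\end{equation}

\begin{lemma}\label{lem:reg}
Let $\mathcal I\subset(0,\infty)$ be a compact interval.

(a) $\omega(\rho|U)^2\le\kappa(\rho|U)\le4/\rho^2$ for $\rho>0$.

(b) Both $\omega$ and $\kappa$ are jointly continuous in $\rho>0$ and the law of the posterior $P_{X|U}$. These laws form a weakly compact set. Hence the functions $\kappa(\cdot|U)$ are equicontinuous on $\mathcal I$.

(c) For each $\epsilon>0$ there is $\delta>0$ with the following property. If $U\preceq U'$, $\rho,\rho'\in\mathcal I$, $|\rho-\rho'|<\delta$ and $|\omega(\rho|U)-\omega(\rho'|U')|<\delta$, then $|\kappa(\rho|U)-\kappa(\rho'|U')|<\epsilon$.
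\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:reg}.
\end{IEEEproof}

\subsection{LRMS Capacity}
In \eqref{eq:model}, let $A_{ij}\sim\CN(0,1/M)$ and $\bm n\sim\CN(\bm 0,\sigma^2\bm I)$, with $\bm A,\bm n,\bm x$ independent. We let $N\to\infty$ with $N/M\to\beta$. The load $\beta$ and the signal-to-noise ratio (SNR) $\snr=\sigma^{-2}$ are fixed in $(0,\infty)$. The transfer function of the LD and its inverse are
\begin{equation*}
\phi(v)=\frac1{\beta v+\sigma^2},\qquad
\psi(\rho)=\frac1\beta\Big(\frac1\rho-\sigma^2\Big).
\end{equation*}
The constrained capacity \cite{RP,BMDK} is
\begin{equation}\label{eq:C}
C=\min_{0<\rho\le\snr}\Big\{\int_0^\rho\oS(r)\,dr+\int_\rho^{\snr}\psi(r)\,dr\Big\}.
\end{equation}
Our proofs use \eqref{eq:C} only as a formula. Let $\rho^*$ be the smallest minimizer. Since $\oS(\snr)>0=\psi(\snr)$, we have $\rho^*<\snr$ and $\oS(\rho^*)=\psi(\rho^*)$. Put $\omega^*=\min\{\oS,\psi\}$. The next assumption is in force only where it is named.

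\begin{assumption}[Single Crossing]\label{as:sc}
The point $\rho^*$ is the only solution of $\oS(\rho)=\psi(\rho)$ in $(0,\snr]$.
\end{assumption}

Under Assumption \ref{as:sc}, $C=\int_0^{\snr}\omega^*$. This is the area property of \cite{LLMP}.

\subsection{AMP and State Evolution}
Starting from $\bm s^0$ and $\bm z^0=\bm y-\bm A\bm s^0$, AMP computes
\begin{subequations}\label{eq:amp}
\begin{align}
\mathrm{LD:}\quad&\bm r^k=\bm s^{k-1}+\bm A^H\bm z^{k-1},\\
\mathrm{NLD:}\quad&\bm s^k=\eta_k(\bm r^k),\\
&\bm z^k=\bm y-\bm A\bm s^k+\beta\langle\eta_k'(\bm r^k)\rangle\bm z^{k-1}.
\end{align}
\end{subequations}
Here $\langle\eta_k'\rangle$ is the average of the Wirtinger derivatives $\partial\eta_{k,i}/\partial r_i$. The output of $t$ iterations is $\bm r^t$. It requires $t$ products with $\bm A$ and $t$ with $\bm A^H$.

The following result is proved in \cite{BMN} for real matrices and in \cite[Theorem 11 and Corollary 12]{Kunde} for complex ones.

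\begin{theorem}[State Evolution]\label{th:se}
Let $\bm x$ and $\bm s^0$ be deterministic, and let each $\eta_k$ be Lipschitz uniformly in $N$. Suppose that, for all centered jointly Gaussian $(\bm g,\bm g')$ with IID coordinate pairs, the expected normalized inner products among $\bm x$, $\bm s^0$, $\eta_k(\bm x+\bm g)$ and $\eta_l(\bm x+\bm g')$ converge, with and without conjugation. For $\bm g\sim\CN(\bm 0,\bm I)$, set $v_0=\lim\frac1N\|\bm s^0-\bm x\|^2$, $\rho_k=\phi(v_{k-1})$ and
\begin{equation*}
v_k=\lim\tfrac1N\E\|\eta_k(\bm x+\bm g/\sqrt{\rho_k})-\bm x\|^2,
\end{equation*}
and suppose that all $v_k>0$. Then, for fixed $k$ and any $O(N^{-1/2})$-Lipschitz real functions $F_N$,
\begin{equation*}
F_N(\bm r^k)-\E F_N(\bm x+\bm g/\sqrt{\rho_k})\to0\quad\text{in probability.}
\end{equation*}
\end{theorem}

\section{Finite-Iteration Optimality of AMP}
We first find the best rate for a given number of iterations, and then compare it with $C$.

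\subsection{Coded System Model and Receivers}
A \emph{$P_X$-code of rate $R$} is a sequence of maps from $\lceil e^{NR}\rceil$ equiprobable messages to $\mathcal S^N$, chosen independently of $\bm A$. The empirical distribution of the transmitted symbols must converge in probability to $P_X$ in the quadratic Wasserstein distance $W_2$. For a finite constellation this just says that the symbol frequencies converge. Each codeword occupies one use of \eqref{eq:model}.

\begin{definition}
Let $1\le t\le\infty$. A \emph{$t$-product receiver} knows the code and $\bm y$. It accesses $\bm A$ only by requesting products $\bm A\bm s$ or $\bm A^H\bm u$. It makes at most $q_N=o(N)$ requests, of which at most $t$ involve $\bm A^H$. Each request, and the final decision, may be any measurable, possibly randomized, function of everything seen so far.
\end{definition}

AMP with $t$ iterations is a $t$-product receiver, whatever NLD and final decoder it uses. So are its variants with damping or memory, and detectors based on gradient or conjugate gradient steps, within the same product count.

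\subsection{Area Property and Rate Optimality}
\begin{definition}
A \emph{$t$-step layering} consists of side information $U_0\preceq\dots\preceq U_{t-1}$ and numbers $0=\rho_0\le\dots\le\rho_t$ such that
\begin{equation}\label{eq:step}
\rho_{k+1}\le\phi\big(\omega(\rho_k|U_k)\big),\qquad 0\le k<t.
\end{equation}
We put $U_t=(U_{t-1},X)$ and $\rho_{t+1}=\snr$. Define
\begin{equation}\label{eq:Rt}
R_t=\sup\ \sum_{k=0}^{t-1}\int_{\rho_k}^{\rho_{k+1}}\omega(\rho|U_k)\,d\rho,
\end{equation}
where the supremum is over all $t$-step layerings. The sum is called the \emph{area} of the layering.
\end{definition}

One may think of $U_k$ as the code layers decoded after $k$ iterations, and of $\rho_k$ as the SNR delivered by the $k$th LD step. Appending a step of length zero shows that $R_t$ is nondecreasing in $t$. Let $R_\infty=\lim_tR_t$.

\begin{theorem}[Rate Optimality]\label{th:main}
Let $P_X$, $\beta$ and $\snr$ be arbitrary.

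(a) If $t<\infty$ and $0<R<R_t$, some concatenated $P_X$-code of rate $R$ has vanishing block error probability under $t$ iterations of AMP followed by one outer decoding. The NLD is the APP decoder of the inner code. For fixed $R$ and $t$, encoding and decoding take $O(N^2)$ operations.

(b) If $1\le t\le\infty$ and $R>R_t$, the block error probability tends to one for every $P_X$-code of rate $R$ and every $t$-product receiver.
\end{theorem}
\begin{IEEEproof}
See Appendices \ref{app:ach} and \ref{app:conv}.
\end{IEEEproof}

\subsection{Gap to Capacity}
A \emph{path} is a family $V=(V_\rho)_{0\le\rho\le\snr}$ of side information with $V_\rho\preceq V_{\rho'}$ for $\rho\le\rho'$. Write
\begin{equation*}
\omega_V(\rho)=\omega(\rho|V_\rho),\qquad\kappa_V(\rho)=\kappa(\rho|V_\rho).
\end{equation*}
The function $\omega_V$ is nonincreasing and at most $\oS$. Let $L=\log(\snr/\rho^*)>0$ and $f(h)=h-1+e^{-h}$.

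\begin{theorem}[Order of the Gap]\label{th:gap}
For all $P_X$, $\beta$, $\snr$ and finite $t\ge1$,
\begin{align}
C-R_t&\ge\frac{t+1}\beta f\Big(\frac L{t+1}\Big),\label{eq:low}\\
R_\infty-R_t&\le\frac{4t}\beta\sinh^2\frac{\log(1+\beta\,\snr)}{2t}.\label{eq:up}
\end{align}
Moreover,
\begin{equation}\label{eq:Rinf}
R_\infty=\sup\Big\{\int_0^{\snr}\omega_V:\ V\text{ a path},\ \omega_V\le\psi\Big\}.
\end{equation}
If Assumption \ref{as:sc} holds and $R_\infty=C$, then as $t\to\infty$,
\begin{equation}\label{eq:two}
\frac{L^2}{2\beta}-o(1)\le t\,(C-R_t)\le\frac{L^2}\beta+o(1).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:gap}.
\end{IEEEproof}

Theorems \ref{th:main} and \ref{th:gap} leave two possibilities. If $R_\infty=C$, then $\Theta(1/\epsilon)$ products are necessary and sufficient for rate $C-\epsilon$. If $R_\infty<C$, no receiver with $o(N)$ products approaches $C$. The second case occurs, for example, when $\oS>\psi$ at one point and $\oS<\psi$ at a later point, because then $R_\infty\le\int_0^{\snr}\omega^*<C$.

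We next remove the factor of two in \eqref{eq:two}. Call a path \emph{matched} if $\omega_V=\omega^*$ on $(0,\snr]$. Call it \emph{strictly matched} if, in addition,
\begin{equation}\label{eq:strict}
\sup_{\rho^*\le\rho\le\snr}\beta\rho^2\kappa_V(\rho)<1.
\end{equation}
Under Assumption \ref{as:sc}, every matched path satisfies the non-strict form of \eqref{eq:strict}; see Appendix \ref{app:sharp}. The \emph{length} of a path is
\begin{equation}\label{eq:len}
\mathcal L(V)=\int_{\rho^*}^{\snr}\sqrt{\frac1{\beta\rho^2}+\kappa_V(\rho)}\;d\rho .
\end{equation}

\begin{theorem}[Exact Gap]\label{th:sharp}
Suppose that Assumption \ref{as:sc} holds and that a strictly matched path exists. Then
\begin{equation}\label{eq:K}
R_t=C-\frac{K+o(1)}t,\qquad K=\frac12\inf_{V\ \mathrm{matched}}\mathcal L(V)^2 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:sharp}.
\end{IEEEproof}

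An iteration that raises the SNR by $\Delta$ loses two triangles of area. One has area about $\Delta^2/(2\beta\rho^2)$ and is due to the slope of the LD curve. The other has area about $\kappa_V\Delta^2/2$, because the MMSE of a code keeps falling even while no new layer is decoded. Optimizing the step sizes gives \eqref{eq:K}. The same form, squared length over twice the number of steps, is familiar from finite-time thermodynamics \cite{NSAA}.

\subsection{Comparison with the Matching Principle}
Let $\bm x$ be a random codeword and $J$ an independent uniform position, with $x_J\sim P_X$. Let $\bm B$ be a standard complex Brownian motion, and put
\begin{equation}\label{eq:Y}
\bm Y(\rho)=\rho\,\bm x+\bm B(\rho).
\end{equation}
Observing $\bm Y$ on $[0,\rho]$ is equivalent to observing $\bm x$ in additive white Gaussian noise (AWGN) at SNR $\rho$. Take $X=x_J$. Let $V_\rho$ consist of $J$ and the other coordinates of $\bm Y$ on $[0,\rho]$. Then $\omega_V$ is the per-symbol MMSE curve $\omega_{\mathcal C}$ of the code.

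The hypotheses of \cite[Theorem 5]{LLMP} include Assumption \ref{as:sc} and codes with $\omega_{\mathcal C}\le\psi$ and $\omega_{\mathcal C}\to\omega^*$. By \eqref{eq:Rinf}, these imply $R_\infty=C$. Theorems \ref{th:main} and \ref{th:gap} then give capacity-approaching codes for AMP with no assumption on SE, and they fix the optimal iteration count asymptotically to within a factor of two.

\section{Results for Specific Signaling}
In the following cases no hypothesis is left to check. For a real standard Gaussian $G$, $h\ge0$ and $j=1,2$, define
\begin{equation}\label{eq:g}
g_j(\rho,h)=\frac{e^{-\rho/2}}{\cosh h}\,\E\sech^{2j-1}(h+\sqrt\rho\,G),
\end{equation}
and put $g_j(\rho,\infty)=0$.

\begin{proposition}\label{pr:ex}
In each case below, the hypotheses of Theorem \ref{th:sharp} hold at every $\snr$.

(a) \emph{Arbitrary signaling} with $\beta\sup_{\rho>0}\rho^2|\oS'(\rho)|<1$. This includes every $P_X$ when $\beta<1/4$.

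(b) \emph{Gaussian signaling}, $P_X=\CN(0,1)$, with any $\beta$. Here
\begin{equation*}
K=\frac12\bigg(\int_{\rho^*}^{\snr}\sqrt{\frac1{\beta\rho^2}+\psi(\rho)^2}\;d\rho\bigg)^2 .
\end{equation*}

(c) \emph{Uniform QPSK} with $\beta\le4/3$. Here
\begin{equation*}
K=\frac12\bigg(\int_{\rho^*}^{\snr}\sqrt{\frac1{\beta\rho^2}+g_2\big(\rho,h(\rho)\big)}\;d\rho\bigg)^2,
\end{equation*}
where $h(\rho)\in[0,\infty]$ is the unique solution of $g_1(\rho,h)=\psi(\rho)$.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:ex}.
\end{IEEEproof}

The load condition in (a) is known from un-coded detection, where it guarantees a unique fixed point at all noise levels \cite{JGMS}. In (c), a shortest path reveals each bit through a binary symmetric channel (BSC). BSC auxiliary variables play a similar extremal role for binary-input broadcast channels \cite{GNSW}.

\section{Conclusion}
For a coded LRMS with an IID Gaussian matrix, $t$ iterations of AMP achieve every rate below $R_t$, and no $t$-product receiver achieves a rate above it. When these rates tend to capacity, the gap has order $1/t$. Under single crossing and strict matching, its constant is half the squared infimal length of a matched path.

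We have not shown that $R_\infty=C$ follows from single crossing alone, nor that SE holds for every long code. The converse does not cover receivers that read all entries of $\bm A$.

\appendices
\section{Proof of Lemma \ref{lem:reg}}\label{app:reg}
(a) The lower bound follows from \eqref{eq:gamma}, the inequality $\frac12\tr\Gamma^2\ge(\frac12\tr\Gamma)^2$ and Jensen's inequality. The matrix $\rho\Gamma$ is the posterior covariance of the standard Gaussian vector $\bm G=\sqrt2(\RE Z,\IM Z)$. Therefore
\begin{equation}\label{eq:dom}
\tr\big[(\rho\Gamma)^j\big]\le\E\big[\|\bm G\|^{2j}\,\big|\,Y_\rho,U\big],\qquad j=1,2.
\end{equation}
The upper bound follows from $\E\|\bm G\|^4=8$.

(b) Fix a prior $\pi$ for $X$, and let $p$ be the output density. The two quantities in \eqref{eq:gamma} are $\frac12\int p\tr\Gamma^j$. At each output point, $p$ and the unnormalized posterior moments of $\bm G$ are integrals of bounded continuous functions of $\sqrt\rho X$. So the integrands converge pointwise when $(\rho,\pi)$ converges with a positive limit for $\rho$. By \eqref{eq:dom} they are dominated by $\rho^{-j}p\,\E[\|\bm G\|^{2j}|Y_\rho]$. These dominating functions converge pointwise, and so do their integrals. Generalized dominated convergence gives continuity in $(\rho,\pi)$. Both quantities are bounded for $\rho\in\mathcal I$, so continuity persists after averaging over $\pi=P_{X|U}$. The possible laws of $\pi$ are those with barycenter $P_X$. They form a tight and closed set, which is compact.

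(c) By (a) and (b) it suffices to treat $\rho'=\rho$. The function $D=\omega(\cdot|U)-\omega(\cdot|U')$ is nonnegative. By (b), on a neighborhood of $\mathcal I$ its derivative has a modulus of continuity $\varpi$ that does not depend on $U,U'$. Moving a small distance $h$ in the direction in which $D$ decreases gives
\begin{equation*}
0\le D(\rho)-h|D'(\rho)|+h\varpi(h).
\end{equation*}
Thus $|D'(\rho)|\le D(\rho)/h+\varpi(h)$. Choose $h$ first and then $\delta$.

\section{Proof of Theorem \ref{th:main}(a)}\label{app:ach}
\subsection{Choice of Rates}
Fix a layering with area greater than $R$. By \eqref{eq:immse},
\begin{equation*}
I(U_k;Y_\rho|U_{k-1})=\int_0^\rho\big[\omega(r|U_{k-1})-\omega(r|U_k)\big]dr .
\end{equation*}
Hence the area equals $\sum_{k=1}^tI(U_k;Y_{\rho_k}|U_{k-1})$. For $k<t$ we may replace $U_k$ by $(P_{X|U_j})_{j\le k}$, so that all alphabets are standard Borel.

For $0<\lambda\le1$, put $\gamma_0=0$ and $\gamma_{k+1}=\lambda\phi(\omega(\gamma_k|U_k))$. By induction, $\gamma_k$ is nondecreasing in $k$, continuous in $\lambda$, and at least $\rho_k$ when $\lambda=1$. So we can fix $\lambda<1$ and $\delta\in(0,1)$ such that the numbers $I_k=I(U_k;Y_{\gamma_k}|U_{k-1})$ satisfy $(1-\delta)^2\sum_kI_k>R$.

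By \cite{SS}, there is $\delta'>0$ and a family of binary linear codes of rate at least $1-\delta$ that correct any fraction $\delta'$ of errors in linear time. This is the outer code.

\subsection{The Inner Code}
Generate a superposition codebook of length $\nu$ as a tree. The root is an IID $U_0$-sequence. Each node at depth $k-1$ has $2^{b_k}$ children, where $b_k=\lfloor(1-\delta)\nu I_k/\log2\rfloor$. They are drawn independently and symbol by symbol from $P_{U_k|U_{k-1}}$. The $X$-components of the leaves are the codewords.

We use the superposition coding theorem \cite{Bergmans}: at SNR $\gamma_k$, successive decoding finds the first $k$ branches with ensemble error probability tending to zero as $\nu\to\infty$. Indeed, at each level $j\le k$ with $I_j>0$, threshold the conditional information density at $(1-\delta/2)\nu I_j$. The true child passes by the law of large numbers. Each other child passes with probability at most $e^{-(1-\delta/2)\nu I_j}$.

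Let $\omega_\nu(\rho)$ be the per-symbol MMSE given the codebook, averaged over the ensemble. Approximate $\E[X|Y_{\gamma_k},U_k]$ in mean square by a bounded function, and apply this function with the decoded layer. Decoding failures contribute $o(1)$ to the error because $\E|X|^2<\infty$. Hence $\limsup_\nu\omega_\nu(\gamma_k)\le\omega(\gamma_k|U_k)$. Fix $\nu$ so large that
\begin{equation}\label{eq:inner}
\phi(\omega_\nu(\gamma_k))\ge\gamma_{k+1},\qquad0\le k<t,
\end{equation}
the error probability at SNR $\gamma_t$ is at most $\delta'/10$, and $(1-\delta)\sum_kb_k\log2>\nu R$.

Divide the $N$ positions into sections of length $\nu$, each with an independent codebook. Fill leftover positions with known symbols. Each section carries $\sum_kb_k$ bits of the outer codeword. Call a section \emph{frozen} if its codebook has an entry of modulus above $B$, where $B$ is chosen so that this has probability at most $\delta'/10$. A frozen section always sends its first codeword and is counted as wrong.

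\subsection{Decoding}
The symmetries of the tree act transitively on its leaves. Hence, for every message, each transmitted section has law $P_X^{\otimes\nu}$. For the same reason, we may analyze section errors as if all sections sent their first codeword.

Let $\bar\omega\le\omega_\nu$ be the ensemble MMSE after freezing. It is positive, since with positive probability a section is unfrozen and has distinct codewords. Put $\bar\rho_0=0$ and $\bar\rho_{k+1}=\phi(\bar\omega(\bar\rho_k))$. By \eqref{eq:inner} and induction, $\bar\rho_k\ge\gamma_k$.

Let $\bm s^0$ be the section-wise prior mean, and let $\eta_k$ be the section-wise posterior mean at SNR $\bar\rho_k$. On an unfrozen section its Jacobian is bounded in terms of $\nu$, $B$ and $\snr$. On a frozen section it is constant. So the $\eta_k$ are uniformly Lipschitz. The limits required in Theorem \ref{th:se} exist for almost every sequence of codebooks. For a countable dense set of covariances this is the strong law over sections, and the Lipschitz bound extends it to all covariances. Theorem \ref{th:se} therefore applies, with SNRs $\bar\rho_k$.

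Decide each section from $\bm r^t$ by its largest APP. Let $p_i$ be the APP of the true index in an unfrozen section $i$. It is a uniformly Lipschitz function of that section of $\bm r^t$. The error indicator, with ties counted as errors, is at most $2(1-p_i)$. In AWGN, $\E(1-p_i)$ is at most twice the optimal error probability. By Theorem \ref{th:se}, the fraction of wrong sections is at most $4\delta'/10+\delta'/10+o(1)$ in probability. The outer decoder thus succeeds with probability tending to one.

The $W_2$ distance between the empirical symbol distribution and $P_X$ also tends to zero in probability over the ensemble. Hence some deterministic sequence of codebooks has both properties. The matrix--vector products and the outer encoder take $O(N^2)$ operations, and all other steps take $O(N)$.

\section{Proof of Theorem \ref{th:main}(b)}\label{app:conv}
The idea is that a product with $\bm A^H$ acts as an AWGN observation of $\bm x$, and that the total SNR of these observations is limited by the receiver's current estimation error.

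Suppose that $R>0$ and that the success probability stays above a positive constant along a subsequence. We show that $R\le R_t$. Let $m$ be the message and $\hat m$ the decision. After discarding a vanishing fraction of messages, all codewords have empirical distribution within $o(1)$ of $P_X$ in $W_2$. In particular, $\|\bm x\|^2/N\to1$ uniformly.

Fix the receiver's random seed at its best value. By Gram--Schmidt, we may assume that the requested vectors $\bm s$ are orthonormal, and likewise the vectors $\bm u$. Add products with $\bm A$ so that there are exactly $q$ requests, with $1\le q=o(N)$. Implicit constants below may depend on $\beta$ and $\snr$.

\subsection{The Law of One Answer}
At a given stage, let $\bm P$ and $\bm Q$ project onto the orthogonal complements of the earlier vectors $\bm s$ and $\bm u$, respectively. Define
\begin{align*}
\bm e&=\bm P\bm x,&\tau&=\sigma^2+\|\bm e\|^2/M,\\
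\bm z&=\bm y-\bm A(\bm I-\bm P)\bm x,&\bm w&=\bm Q\bm z/\tau.
\end{align*}
These are functions of $\bm x$ and the \emph{history}, which consists of $\bm y$ and the answers so far. Since $\bm z=\bm A\bm e+\bm n$, at all stages
\begin{equation}\label{eq:zb}
\|\bm z\|\le\|\bm n\|+\|\bm A\|\|\bm x\|.
\end{equation}
The right side has second moment $O(N)$, because $\E\|\bm A\|^2=O(1)$.

Given $\bm x$, each answer is a linear function of the Gaussian pair $(\bm A,\bm n)$ with coefficients determined by the earlier history. We may therefore condition as if the requests were fixed \cite{Bolt,BM}. The history is equivalent to $\bm A(\bm I-\bm P)$, $(\bm I-\bm Q)\bm A$, $(\bm I-\bm Q)\bm n$ and $\bm Q\bm z=\bm Q\bm A\bm e+\bm Q\bm n$. The first three are independent of $(\bm Q\bm A\bm P,\bm Q\bm n)$.

Gaussian regression on $\bm Q\bm z$ now gives the law of the new part of the next answer, given $\bm x$ and the history. For a request $\bm u$, put $a=\bm w^H\bm u/\sqrt M$. Then
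\begin{equation}\label{eq:adj}
\sqrt M\bm P\bm A^H\bm u\sim\CN\Big(a\bm e,\ \bm P-\frac{\bm e\bm e^H}{M\tau}\Big).
\end{equation}
For a request $\bm s$, put $b=\bm s^H\bm x$, $c=\bar b/\tau$, $\tau'=\tau-|b|^2/M$ and $\theta=\tau'/\tau$. Then
\begin{equation}\label{eq:fwd}
\sqrt M\bm Q\bm A\bm s\sim\CN\big(c\,\bm Q\bm z/\sqrt M,\ \theta\bm Q\big).
\end{equation}
The rest of each answer is determined by the history.

\subsection{An SNR Budget}
Let $\Lambda$ be the sum of $|a|^2$ over the products with $\bm A^H$ made so far. We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:budget}
\Lambda\le1/\tau+M^{-1/4}\quad\text{at all stages.}
\end{equation}

Consider $D=\Lambda+\|\bm w\|^2/M-1/\tau$, conditionally on $\bm x$. Initially $\bm w\sim\CN(\bm 0,\bm I/\tau)$, so $D$ has mean zero and variance $O(1/M)$. A product with $\bm A^H$ changes $\bm w$ to $\bm w-\bm u\bm u^H\bm w$ and leaves $\tau$ fixed. It does not change $D$.

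A product with $\bm A$ changes $\bm z$ to $\bm z-b\bm A\bm s$ and $\tau$ to $\tau'$. By \eqref{eq:fwd}, $\bm Q\bm A\bm s=\bar b\bm w/M+\sqrt{\theta/M}\,\bm\xi$ with $\bm\xi\sim\CN(\bm 0,\bm Q)$. The new value of $\bm w$ is therefore
\begin{equation*}
\bm w'=\bm w-\frac{b\,\bm\xi}{\sqrt{M\tau\tau'}},\qquad
d:=\frac{|b|^2}{M\tau\tau'}=\frac1{\tau'}-\frac1\tau .
\end{equation*}
The increment of $D$ has conditional mean $d(\tr\bm Q/M-1)\le0$. Its conditional variance is at most $(2d\|\bm w\|^2+d^2M)/M^2$. The numbers $d$ sum to at most $\snr$. By \eqref{eq:zb}, the martingale part of $D$ has total variance $O(1/M)$. Doob's inequality gives $\max D\le M^{-1/4}$ with probability $1-O(M^{-1/2})$, which proves \eqref{eq:budget}.

Let $\mathcal G$ be the event that \eqref{eq:budget} holds and $\hat m=m$. Under the true law $\PP$ of the message and the history, its probability is bounded away from zero.

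\subsection{Reduction to an AWGN Channel}
Round the real and imaginary parts of $\sqrt Ma$, $b$, $c$ and $\sqrt M(1-\theta)$ toward zero to integers. This defines $\tilde a,\tilde b,\tilde c,\tilde\theta$. Let $\hat{\bm x}=\sum\tilde b\,\bm s$, summed over the earlier products with $\bm A$. Then
\begin{equation}\label{eq:xhat}
\begin{aligned}
\|\hat{\bm x}-(\bm I-\bm P)\bm x\|^2&\le2q,\\
\|\bm x-\hat{\bm x}\|^2&\le\|\bm e\|^2+2q .
\end{aligned}
\end{equation}
Put $\tilde{\bm z}=\bm y-\sum\tilde b\,\bm A\bm s$, which is computed from the earlier answers.

Define a second law $\tilde\PP$ of the message and the history. The message is uniform, and $\bm y\sim\CN(\bm 0,(\sigma^2+\beta)\bm I)$ is independent of it. The laws \eqref{eq:adj} and \eqref{eq:fwd} are replaced by
\begin{equation}\label{eq:sur}
\CN(\tilde a\bm P\bm x,\bm P)\quad\text{and}\quad
\CN\big(\tilde c\,\bm Q\tilde{\bm z}/\sqrt M,\ \tilde\theta\bm Q\big).
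\end{equation}

We bound $D_{\rm KL}(\PP\|\tilde\PP)$ by the chain rule. The divergence of $\CN(\bm\mu_1,\bm\Sigma_1)$ from $\CN(\bm\mu_2,\bm\Sigma_2)$ is
\begin{equation*}
\|\bm\Sigma_2^{-1/2}(\bm\mu_1-\bm\mu_2)\|^2+\textstyle\sum_i(\lambda_i-1-\log\lambda_i),
\end{equation*}
where the $\lambda_i$ are the eigenvalues of $\bm\Sigma_2^{-1}\bm\Sigma_1$ on the common range. Note that $\sigma^2\le\tau=O(1)$, so $\theta$ and $\tilde\theta\ge\theta$ are bounded away from zero.
\begin{itemize}
\item The vector $\bm y$ contributes $o(N)$.
\item A product with $\bm A^H$ contributes $O(1)$. Indeed $|a-\tilde a|^2\|\bm e\|^2=O(1)$, and the only eigenvalue other than $1$ is $\sigma^2/\tau$.
\item For a product with $\bm A$, the covariance term is $O(M(\theta-\tilde\theta)^2)=O(1)$. The mean term is $O(\|\bm z\|^2+|c|^2\|\bm z-\tilde{\bm z}\|^2)/M$.
\end{itemize}
We have $\sum|c|^2=O(N)$, and $\|\bm z-\tilde{\bm z}\|^2\le2q\|\bm A\|^2$ by \eqref{eq:xhat}. With \eqref{eq:zb}, the expected total over all requests is $O(q)$. Hence $D_{\rm KL}(\PP\|\tilde\PP)=o(N)$. By data processing,
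\begin{equation*}
\log\frac1{\tilde\PP(\mathcal G)}\le\frac{D_{\rm KL}(\PP\|\tilde\PP)+\log2}{\PP(\mathcal G)}=o(N).
\end{equation*}

Call the list of request types and rounded integers the \emph{record}. It has at most $5q$ integers. On $\mathcal G$ their squares sum to $O(N)$, because $M\Lambda$, $\sum|b|^2$, $\sum|c|^2$ and $\sum M(1-\theta)^2\le\sum|b|^2/\tau$ are all $O(N)$. A volume bound shows that at most $2^q\,O(N/q)^{5q/2}=e^{o(N)}$ records occur on $\mathcal G$. So there is one fixed record such that the event $\mathcal E$, that $\mathcal G$ occurs with this record, has $\tilde\PP(\mathcal E)=e^{-o(N)}$.

Now run \eqref{eq:sur} with the rounded values always read from this fixed record. Stop with default outputs if the receiver departs from the recorded request types. The transition laws agree with those of $\tilde\PP$ along every history in $\mathcal E$, so $\mathcal E$ keeps its probability.

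In this process, $\bm x$ enters only through $T\le t$ observations $\tilde a_k\bm x+\bm\xi_k$. The $\tilde a_k$ are deterministic and the $\bm\xi_k$ are independent $\CN(\bm 0,\bm I)$ vectors. Put $\gamma_k=\sum_{j\le k}|\tilde a_j|^2\le\snr+1$. We realize the $k$th observation as the increment of \eqref{eq:Y} over $[\gamma_{k-1},\gamma_k]$ divided by the conjugate of $\tilde a_k$. If $\tilde a_k=0$, we use independent noise. Let $\mathcal F_\gamma$ be generated by $\bm Y$ on $[0,\gamma]$ and by all auxiliary randomness, which is independent of $(m,\bm B)$.

The decision $\hat m$ is $\mathcal F_{\gamma_T}$-measurable. For $0\le k<T$, let $\hat{\bm x}_k$ be the value of $\hat{\bm x}$ at the $(k+1)$th product with $\bm A^H$. It is $\mathcal F_{\gamma_k}$-measurable. Let $v_k=O(1)$ be the supremum of $\|\bm x-\hat{\bm x}_k\|^2/N$ on $\mathcal E$. By \eqref{eq:budget} and \eqref{eq:xhat},
\begin{equation}\label{eq:gv}
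\gamma_{k+1}\le\phi(v_k)+o(1).
\end{equation}
Here and below, $o(\cdot)$ terms are uniform in $k$.

\subsection{Change of Measure}
Write the probability of $\mathcal E$ as $e^{-\delta}$, with $\delta=o(N)$. Let $\PP_{\mathcal E}$ be the law of the last process conditioned on $\mathcal E$, and let $\mu$ be its message marginal. Let $\PP_\mu$ be the law of the unconditioned process with $m\sim\mu$. The chain rule gives
\begin{equation*}
\delta=D_{\rm KL}(\mu\|\mathrm{uniform})+D_{\rm KL}(\PP_{\mathcal E}\|\PP_\mu).
\end{equation*}
Hence $H(\mu)\ge NR-o(N)$. By the variational formula for divergence,
\begin{equation}\label{eq:dv}
\E_{\mathcal E}\log F\le\delta\quad\text{whenever }F\ge0,\ \E_\mu F\le1 .
\end{equation}

Let $\pi_\gamma$ be the $\PP_\mu$-posterior of the message given $\mathcal F_\gamma$. Put $\ell_\gamma=-\log\pi_\gamma(m)$. With $\bm x'$ the codeword of $m'$,
\begin{equation*}
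\ell_\gamma=\log\sum_{m'}\frac{\mu(m')}{\mu(m)}
e^{-\gamma\|\bm x'-\bm x\|^2+2\RE(\bm x'-\bm x)^H\bm B(\gamma)} .
\end{equation*}
Given $m$, this is $O(\sqrt N)$-Lipschitz in $\bm B(\gamma)$. For $\gamma\le\snr+2$ and real $\lambda$, Gaussian concentration gives
\begin{equation*}
\E_\mu\exp\big\{\lambda(\ell_\gamma-\E_\mu[\ell_\gamma|m])\big\}\le e^{O(\lambda^2N)}.
\end{equation*}
Apply \eqref{eq:dv} and optimize over $\lambda$ of either sign. Since $m\sim\mu$ under both laws,
\begin{equation}\label{eq:transfer}
\E_{\mathcal E}\ell_\gamma=\E_\mu\ell_\gamma+o(N)=H(\mu)-I_\mu(\gamma)+o(N),
\end{equation}
where $I_\mu(\gamma)=I(\bm x;\bm Y(\gamma))$ under $\PP_\mu$.

Take $F=\mathbf 1\{\hat m=m\}/\pi_{\gamma_T}(m)$ in \eqref{eq:dv}. This gives $\E_{\mathcal E}\ell_{\gamma_T}\le\delta$, and so
\begin{equation}\label{eq:rate}
NR\le I_\mu(\gamma_T)+o(N).
\end{equation}
In particular $T\ge1$ for large $N$.

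Next fix $\epsilon\in(0,1)$. Let $\Delta\bm Y$ and $\Delta\bm B$ be the increments over $[\gamma_k,\gamma_k+\epsilon]$. Let $p_{\bm v}$ be the $\CN(\epsilon\bm v,\epsilon\bm I)$ density at $\Delta\bm Y$, and put $\bar p=\sum_{m'}\pi_{\gamma_k}(m')p_{\bm x'}$. With $\bm d=\bm x-\hat{\bm x}_k$, Bayes' rule gives
\begin{equation*}
\ell_{\gamma_k}-\ell_{\gamma_k+\epsilon}
=\log\frac{p_{\hat{\bm x}_k}}{\bar p}+\epsilon\|\bm d\|^2+2\RE\bm d^H\Delta\bm B .
\end{equation*}
Both $p_{\hat{\bm x}_k}/\bar p$ and $\exp(2\lambda\RE\bm d^H\Delta\bm B-\lambda^2\epsilon\|\bm d\|^2)$ have mean one under $\PP_\mu$. By \eqref{eq:dv}, the $\PP_{\mathcal E}$-mean of the last display is at most $\delta+(1+\lambda)\epsilon Nv_k+\delta/\lambda$ for every $\lambda>0$. Let $\lambda\to0$ slowly and use \eqref{eq:transfer}. We obtain
\begin{equation}\label{eq:incr}
I_\mu(\gamma_k+\epsilon)-I_\mu(\gamma_k)\le\epsilon Nv_k+o(N).
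\end{equation}

\subsection{Construction of a Layering}
Let $J$ be a uniform position. Under $\mu$, the law of $x_J$ is within $o(1)$ of $P_X$ in $W_2$. Apply an optimal coupling kernel to each coordinate. This gives a vector $\check{\bm x}$ with $\check x_J\sim P_X$ and $\E\|\bm x-\check{\bm x}\|^2=o(N)$.

For two vectors with second moments $O(N)$, the entropies after adding standard Gaussian noise differ by at most $O(\sqrt N)$ times their $W_2$ distance \cite[Propositions 1 and 2]{PW}. Thus \eqref{eq:rate} and \eqref{eq:incr} also hold for $\check{\bm x}$. Let $\omega_N\le1$ be the per-symbol MMSE curve of $\check{\bm x}$. It is nonincreasing, so the vector form of \eqref{eq:immse} yields
\begin{equation}\label{eq:final}
R\le\int_0^{\gamma_T}\omega_N+o(1),\quad
\omega_N(\gamma_k+\epsilon)\le v_k+o(1).
\end{equation}

Let $\check{\bm Y}$ be the process \eqref{eq:Y} for $\check{\bm x}$. Put $X=\check x_J$ and $\rho_k=\max\{\gamma_k-\epsilon,0\}$. Let $U_k$ consist of $J$, of $\check Y_J(2\epsilon)$, and of the other coordinates of $\check{\bm Y}$ on $[0,\rho_k+2\epsilon]$. Then
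\begin{equation*}
\omega(\rho|U_k)\ge\omega_N(\rho+2\epsilon)\quad\text{for }\rho\ge\rho_k,
\end{equation*}
with equality at $\rho=\rho_k$. Since $\rho_k+2\epsilon\ge\gamma_k+\epsilon$, \eqref{eq:final} gives $\omega(\rho_k|U_k)\le v_k+o(1)$. Together with \eqref{eq:gv}, this proves \eqref{eq:step} for large $N$.

We have built a $T$-step layering. Its area is at least $\int_{2\epsilon}^{\rho_T+2\epsilon}\omega_N\ge R-2\epsilon-o(1)$. As $R_T\le R_t$ and $\epsilon$ is arbitrary, $R\le R_t$.

\section{Proof of Theorem \ref{th:gap}}\label{app:gap}
A layering defines a path by $V_\rho=U_k$ on $[\rho_k,\rho_{k+1})$ for $0\le k\le t$, and $V_{\snr}=U_t$. Its area is $\int_0^{\snr}\omega_V$. By \eqref{eq:step},
\begin{equation}\label{eq:stair}
\omega_V(\rho)\le\psi(\rho_{k+1})\le\psi(\rho)\quad\text{on }[\rho_k,\rho_{k+1}).
\end{equation}

\subsection{Lower Bound}
The points $\rho_k$ cut $[\rho^*,\snr]$ into at most $t+1$ intervals $[a,b]$. From $\omega_V\le\oS$ and \eqref{eq:stair},
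\begin{align}
C-\int_0^{\snr}\omega_V&\ge\sum\int_a^b\big[\psi(\rho)-\psi(b)\big]d\rho\nonumber\\
&=\frac1\beta\sum f\Big(\log\frac ba\Big).\label{eq:sumf}
\end{align}
The logarithms sum to $L$, and $f$ is convex with $f(0)=0$. Jensen's inequality gives \eqref{eq:low}.

\subsection{Upper Bound}
Let $\varrho_0=0$ and $\varrho_{k+1}=\phi(\oS(\varrho_k))$ be the un-coded SE. Let $V$ be any path with $\omega_V\le\psi$. Fix $j,n\ge1$ and put $h=n^{-1}\log(\snr/\varrho_j)$. Set $\rho_k=\varrho_k$ for $k\le j$, and $\rho_{j+i}=\varrho_je^{ih}$ for $i\le n$.

We widen the tunnel by revealing a fraction of the symbols. Put $\theta_k=0$ for $k<j$, and
\begin{equation*}
\theta_k=1-\frac{\psi(\rho_{k+1})}{\psi(\rho_k)}=\frac{1-e^{-h}}{1-\sigma^2\rho_k},\quad j\le k<j+n .
\end{equation*}
This sequence is nondecreasing and ends at $1$. Let $\Theta$ be an independent uniform variable on $[0,1]$, and put $U_k=(V_{\rho_k},\Theta,X\mathbf 1\{\Theta<\theta_k\})$. These are nested, and
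\begin{equation*}
\omega(\rho|U_k)=(1-\theta_k)\,\omega(\rho|V_{\rho_k}).
\end{equation*}
Condition \eqref{eq:step} holds for $k<j$ because $\omega_V\le\oS$. It holds for $k\ge j$ because $\omega_V\le\psi$.

On $[\rho_k,\rho_{k+1}]$ we have $\omega(\rho|U_k)\ge(1-\theta_k)\omega_V(\rho)$. So no area is lost for $k<j$. For each $k\ge j$ the loss is at most
\begin{equation*}
\theta_k\psi(\rho_k)(\rho_{k+1}-\rho_k)=(1-e^{-h})(e^h-1)/\beta .
\end{equation*}
The last step has zero area and can be dropped. Therefore
\begin{equation}\label{eq:gen}
\int_0^{\snr}\omega_V-R_{j+n-1}\le\frac{4n}\beta\sinh^2\frac{\log(\snr/\varrho_j)}{2n}.
\end{equation}

Letting $n\to\infty$ gives one direction of \eqref{eq:Rinf}, and \eqref{eq:stair} gives the other. Taking $j=1$ and $n=t$ gives \eqref{eq:up}, since $\varrho_1\ge\phi(1)$.

Under Assumption \ref{as:sc}, $\varrho_j\uparrow\rho^*$. Take the supremum over $V$ in \eqref{eq:gen}, multiply by $j+n-1$, and let first $n\to\infty$ and then $j\to\infty$. This gives the right inequality in \eqref{eq:two}. The left one follows from \eqref{eq:low}.

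\section{Proof of Theorem \ref{th:sharp}}\label{app:sharp}
Write $\zeta_V=(|\psi'|+\kappa_V)^{1/2}$ for the integrand in \eqref{eq:len}. For matched $V$ it is continuous, by Lemma \ref{lem:reg}(c).

We first compute the loss in one step. Let $\rho^*/2\le a<b\le\snr$, and suppose that $\omega(a|U)\le\psi(b)$. Then
\begin{align}
&\int_a^b\big[\psi(\rho)-\omega(\rho|U)\big]d\rho\nonumber\\
&\quad\ge\int_a^b\big[(\rho-a)|\psi'(\rho)|+(b-\rho)\kappa(\rho|U)\big]d\rho\nonumber\\
&\quad=\frac{1+o(1)}2\bigg(\int_a^b\sqrt{|\psi'(\rho)|+\kappa(\rho|U)}\,d\rho\bigg)^2 .\label{eq:tri}
\end{align}
The inequality is an equality when $\omega(a|U)=\psi(b)$. By Lemma \ref{lem:reg}(b), the $o(1)$ term vanishes as $b-a\to0$, uniformly in $a$ and $U$.

\subsection{Lower Bound on the Gap}
By \eqref{eq:Rinf}, $R_\infty=C$. Work along a subsequence attaining $\liminf t(C-R_t)$. Choose $t$-step layerings of area at least $R_t-t^{-2}$, with paths $V^t$. The functions $\omega_{V^t}\le\omega^*$ are nonincreasing, and their integrals tend to $\int_0^{\snr}\omega^*$. So $\omega_{V^t}\to\omega^*$ pointwise on $(0,\snr)$.

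By \eqref{eq:sumf}, the longest of the intervals $[a,b]$ in $[\rho^*,\snr]$ has vanishing length. Sum \eqref{eq:tri} over these intervals and apply the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:cs}
C-R_t+t^{-2}\ge\frac{1-o(1)}{2(t+1)}\,\mathcal L(V^t)^2 .
\end{equation}

For rational $r\in(0,\snr)$, let $\pi_r^t$ be the posterior of $X$ given $V_r^t$. By tightness, along a further subsequence, $(X,(\pi_r^t)_r)$ converges in law to some $(X,(\pi_r)_r)$. Testing against bounded continuous functions shows that $\pi_r$ is the conditional law of $X$ given $(\pi_{r'})_{r'\le r}$. Put $V_\rho=(\pi_r)_{r\le\rho}$, and include $X$ in $V_{\snr}$.

By Lemma \ref{lem:reg}(b), $\omega_V(r)=\omega^*(r)$ and $\kappa_{V^t}(r)\to\kappa_V(r)$ at these rationals. By monotonicity of $\omega_V$, the path $V$ is matched. Lemma \ref{lem:reg}(c) extends the convergence of $\kappa_{V^t}$ to all of $(0,\snr)$. Bounded convergence gives $\mathcal L(V^t)\to\mathcal L(V)$. Hence \eqref{eq:cs} yields $\liminf t(C-R_t)\ge K$.

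\subsection{Upper Bound on the Gap}
Let $V$ be matched and $\rho^*\le\rho<\snr$. For $r\ge\rho$ we have $\omega(r|V_\rho)\ge\psi(r)$, with equality at $r=\rho$. Hence $\kappa_V(\rho)\le|\psi'(\rho)|$. Also $\kappa_V(\snr)=0$.

Use an independent, revealed coin to replace $V$ by a strictly matched path with small probability. Both $\omega_V$ and $\kappa_V$ mix linearly. So the mixture is strictly matched, and its length is arbitrarily close to $\mathcal L(V)$. It therefore suffices to treat a strictly matched $V$. Write $\mathcal L=\mathcal L(V)$ and $\alpha=\kappa_V/|\psi'|$. The function $\alpha$ is continuous on $[\rho^*,\snr]$, with maximum below $1$.

By Lemma \ref{lem:reg}(c) with $U$ constant, $|\oS'(\rho^*)|=\kappa_V(\rho^*)$. Thus $\phi\circ\oS$ has derivative $\alpha(\rho^*)<1$ at $\rho^*$, and $\varrho_j\to\rho^*$ geometrically.

Put $j=\lceil\sqrt t\,\rceil$ and $n=t-j$. Define $\rho^*=p_0<\dots<p_n=\snr$ by $\int_{\rho^*}^{p_i}\zeta_V=i\mathcal L/n$. Take $U_k$ constant for $k<j$, and $U_{j+i}=V_{p_i}$ for $0\le i<n$. Define the $\rho_k$ by equality in \eqref{eq:step}; they are nondecreasing. Let $l_i=p_i-\rho_{j+i}$. Then $0\le l_0=o(1/n)$.

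Since $V$ is matched,
\begin{equation*}
\psi(\rho_{j+i+1})-\psi(p_i)=\omega(\rho_{j+i}|V_{p_i})-\omega(p_i|V_{p_i}).
\end{equation*}
The mean value theorem gives $p_i-\rho_{j+i+1}=\alpha_il_i$ with $\alpha_i\ge0$. By Lemma \ref{lem:reg}(b), $\alpha_i-\alpha(p_i)\to0$ uniformly as $l_i\to0$. So
\begin{equation*}
l_{i+1}=\alpha_il_i+(p_{i+1}-p_i).
\end{equation*}
By induction, $0\le l_i=O(1/n)$ and the $\alpha_i$ stay bounded away from $1$. Moreover $p_{i+1}-p_i=(\mathcal L+o(1))/(n\zeta_V(p_i))$. Unroll the recursion and use the uniform continuity of $\alpha$ and $\zeta_V$. Uniformly for $\sqrt n\le i<n$, we get
\begin{equation*}
\rho_{j+i+1}-\rho_{j+i}=(1-\alpha_i)l_i=\frac{\mathcal L+o(1)}{n\,\zeta_V(p_i)} .
\end{equation*}

Now compare the area of this layering with $C=\int_0^{\snr}\omega^*$. Nothing is lost on $[0,\rho_j]$. By the equality case of \eqref{eq:tri}, each step with $i\ge\sqrt n$ loses at most $(\mathcal L^2+o(1))/(2n^2)$. The steps with $i<\sqrt n$ lose $O(n^{-3/2})$ together. The interval $[\rho_t,\snr]$ has length $l_n$ and loses $O(n^{-2})$. Since $n/t\to1$, we conclude that $\limsup t(C-R_t)\le\mathcal L^2/2$.

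\section{Proof of Proposition \ref{pr:ex}}\label{app:ex}
Let $(S_h)_{0\le h\le\infty}$ be nested side information, with $S_0$ constant, $S_\infty$ determining $X$, and $\omega(\rho|S_h)$ continuous in $h$. Suppose that
\begin{equation}\label{eq:crit}
\sup_{\rho,h}\ \beta\rho^2\kappa(\rho|S_h)<1 .
\end{equation}
Then $\omega(\rho|S_h)-\psi(\rho)$ is strictly increasing in $\rho$. Taking $h=0$ gives Assumption \ref{as:sc}. Also, $h(\rho)=\min\{h:\omega(\rho|S_h)\le\psi(\rho)\}$ is nondecreasing. So $V_\rho=S_{h(\rho)}$ is a strictly matched path.

\subsection{Arbitrary Signaling}
Let $S_h$ be the trajectory of $sX+B(s)$ for $0\le s\le h$, where $B$ is an independent complex Brownian motion. Then $\omega(\rho|S_h)=\oS(\rho+h)$, so the condition in (a) implies \eqref{eq:crit}. By Lemma \ref{lem:reg}(a), that condition holds when $\beta<1/4$.

\subsection{Gaussian Signaling}
Here $\rho\oS(\rho)=\rho/(1+\rho)$ increases and $\rho\psi(\rho)$ decreases. This gives Assumption \ref{as:sc}. On $[\rho^*,\snr]$ we have $\rho\psi\le\rho\oS<1$ and $\beta\rho\psi<1$. Hence $\beta\rho^2\psi^2<1$ on this compact interval.

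Use the same $S_h$, with $h(\rho)=0$ for $\rho\le\rho^*$ and $h(\rho)=1/\psi(\rho)-1-\rho$ afterwards. On $(\rho^*,\snr)$ we have $h'=1/(\beta\rho^2\psi^2)-1>0$. So this is a matched path. It has $\kappa_V=\psi^2$ on $[\rho^*,\snr]$, and is therefore strictly matched. By Lemma \ref{lem:reg}(a), every matched path has $\kappa_V\ge\psi^2$ there. This proves (b).

\subsection{QPSK}
Each real component is a bit $b=\pm1$ observed as $\sqrt\rho\,b+G$. Suppose that its prior is proportional to $e^{hb}$. Its posterior variance is then $\sech^2H$, where $H=h+\rho b+\sqrt\rho\,G$. With $\varphi_\rho$ the $\mathcal N(0,\rho)$ density, $H$ has density
\begin{equation}\label{eq:dens}
e^{-\rho/2}\,\varphi_\rho(u-h)\cosh u/\cosh h .
\end{equation}
Hence $g_j(\rho,h)=\E\sech^{2j}H$.

Let $S_h$ reveal the two bits through independent BSCs with crossover probability $1/(1+e^{2h})$. Realize these channels as one degraded chain, and let $S_h$ include all noisier outputs. By \eqref{eq:gamma}, $\omega(\rho|S_h)=g_1(\rho,h)$ and $\kappa(\rho|S_h)=g_2(\rho,h)$. Since $\int_{\mathbb R}\sech^3=\pi/2$, \eqref{eq:g} gives
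\begin{equation*}
\rho^2g_2\le\sqrt{\pi/8}\;\rho^{3/2}e^{-\rho/2}\le\sqrt{\pi/8}\,(3/e)^{3/2}<0.73 .
\end{equation*}
So \eqref{eq:crit} holds for $\beta\le4/3$. It remains to show that the resulting path is shortest.

Fix $\rho>0$. We claim that $g_1$ is strictly decreasing in $h$, and that $g_2$ is a convex function of $g_1$. By \eqref{eq:dens}, the density $p_h(u)$ of $|H|$ is a positive function of $h$, times a positive function of $u$, times
\begin{equation*}
\cosh(hu/\rho)=\sum_{l\ge0}\frac{h^{2l}u^{2l}}{\rho^{2l}(2l)!}.
\end{equation*}
Generalized Vandermonde determinants are positive. So the Cauchy--Binet formula gives $\det[p_{h_i}(u_k)]>0$ for increasing positive $h_i$ and $u_k$; see \cite{Karlin}. For $0<h_1<\dots<h_d$, the integral form of the same formula gives
\begin{align*}
&\det\big[\E_{h_i}\sech^{2l}H\big]_{1\le i\le d,\ 0\le l<d}\\
&\quad=\int_{0<u_1<\dots<u_d}\det[p_{h_i}(u_k)]\,\det[\sech^{2l}u_k]\,d\bm u .
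\end{align*}
The last determinant is a Vandermonde determinant in decreasing arguments. It is negative for $d=2$ and $d=3$.

The case $d=2$ shows that $g_1$ is strictly decreasing. The case $d=3$ shows that $\det[1,g_1,g_2]<0$, with rows indexed by $h_1,h_2,h_3$. The second divided difference of $g_2$ with respect to $g_1$ is $\det[1,g_1,g_2]/\det[1,g_1,g_1^2]$, a ratio of two negative numbers. This proves the claim, and the endpoints $h=0,\infty$ follow by continuity.

Now let $U$ be any side information, and pick one of the two bits at random. Given $U$ and the other real output, this bit has a prior proportional to $e^{\pm h'b}$ for a random $h'\in[0,\infty]$. Its own noise is still independent. Dropping the off-diagonal entries of $\Gamma$ in \eqref{eq:gamma} gives
\begin{equation*}
\omega(\rho|U)=\E g_1(\rho,h'),\qquad\kappa(\rho|U)\ge\E g_2(\rho,h').
\end{equation*}
By Jensen's inequality, $\omega(\rho|U)=\psi(\rho)$ implies $\kappa(\rho|U)\ge g_2(\rho,h(\rho))$. So the BSC path minimizes the integrand in \eqref{eq:len} pointwise among matched paths. This proves (c).

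\end{document}
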